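# Bayesian normal mixtures with proportionally many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many components the finite mixture of multivariate normals (FMMN) of Norets and Pelenis (2012) can have, and what it estimates when it has too many. The prior is Normal–Wishart for the components and symmetric Dirichlet, with a fixed parameter $a$, for the weights. The data are i.i.d. from a density $f$ with finite second moments and $\int f\log_+f<\infty$. When the ratio of the number of components $m$ to the sample size $T$ tends to $\kappa\in(0,\infty)$, the posterior concentrates in $L_1$ at $\max\{q,\ f/(1+a\kappa)\}$, where $q$ is determined by a fixed point equation. This limit differs from $f$ unless $f$ is the prior predictive density. With that exception, a model with $m\to\infty$ is consistent if and only if $m=o(T)$. The worst-case limiting $L_1$ error is exactly $2a\kappa/(1+a\kappa)$, for both joint and conditional densities. Examples show that a vanishing fraction of nearly degenerate components can carry a positive share of the weight, and that the conditional estimator can be consistent when the joint one is not.

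*Keywords:* Mixture of normal distributions; Posterior inconsistency; Conditional density estimation; Rényi divergence

## 1. Introduction

In this paper, I study how far the consistency theorem of Norets and Pelenis (2012) can be extended to models that grow with the sample. Those authors fit an FMMN to the joint distribution of a response and covariates, and derive conditional densities from it. Their theorem lets $T\to\infty$ with $m$ fixed and shows that the limiting error is small when $m$ is large. It does not say how large $m$ may be relative to $T$.

The question matters because of their prior. They use Dirichlet$(a,\ldots,a)$ weights, do not shrink $a$ as $m$ increases, and advise taking $a>1$. This prior acts like $am$ additional observations. The ratio $am/(T+am)$ is $1/6$ in their Poisson experiment and reaches $1/5$ in their sensitivity analysis. An asymptotic approximation that retains this effect must keep $m/T$ away from zero.

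I find the limit of the posterior in that regime. The setting is continuous i.i.d. data with finite second moments and $\int f\log_+f<\infty$, and fixed hyperparameters. Let $m/T\to\kappa\in(0,\infty)$ and $r=1/(1+a\kappa)$. A natural guess for the limit is $rf+(1-r)f_0$, where $f_0$ is the prior predictive density. The guess is wrong in general. The limit is

$$p_\kappa=\max\{q,\ rf\},$$

where $q$ is a normal mixture of total mass at most one. The bulk of the components produces $q$. Wherever $q$ falls below $rf$, a vanishing fraction of very narrow components fills the gap.

The formula gives a necessary and sufficient growth condition for consistency and the exact worst-case error. It also separates joint from conditional estimation. The conditional estimator is inconsistent for every regression with normal errors that satisfies the assumptions. For certain other data generating processes it is consistent, although the joint error is as large as possible.

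Section 2 describes the model. Section 3 reviews earlier work and states the theorems. Section 4 works out three examples. Proofs are in the Appendix.

## 2. The model

The observations $Y_T=(y_1,\ldots,y_T)$ are i.i.d. on $R^d$ with distribution $F$ and density $f$. A component has parameter $\xi=(\mu,H)$ in the space $\Xi$ of means and positive definite precision matrices. Its density is $\phi_\xi$ and its distribution is $N_\xi$. The model is

$$p_\theta=\sum_{j=1}^m\alpha_j\phi_{\xi_j}=\int\phi_\xi\,G_\theta(d\xi),\qquad G_\theta=\sum_{j=1}^m\alpha_j\delta_{\xi_j},$$

and $P_\theta$ denotes the corresponding distribution.

Under the prior $\Pi$, the weights are Dirichlet$(a,\ldots,a)$ with $a>0$. Independently, the $\xi_j$ are i.i.d. from the Normal–Wishart law $G_0$:

$$H\sim\text{Wishart}(\underline\nu,\underline S^{-1}),\qquad \mu\mid H\sim N(\underline\mu,(\underline\lambda H)^{-1}).$$

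Here $\underline\nu>d-1$, $\underline\lambda>0$, and $\underline S$ is positive definite. This is the prior that Norets and Pelenis use for estimation, without the compactness restriction imposed in their theory. All hyperparameters are fixed, and $m=m_T$ is deterministic. The prior predictive density $f_0=\int\phi_\xi\,dG_0$ is a Student $t$ density.

For conditional densities, let $d\ge2$ and write $y=(z,x)$, where the response $z$ is the first coordinate. The subscript $x$ denotes a marginal density of the covariates. The two predictive densities are

$$\hat p_T(y)=\int p_\theta(y)\,\Pi(d\theta|Y_T),\qquad \hat p^{\,c}_T(z|x)=\int p_\theta(z|x)\,\Pi(d\theta|Y_T).$$

Conditional densities are compared by

$$d_c(p,p')=\iint|p(z|x)-p'(z|x)|\,dz\,f_x(x)\,dx.$$

The Kullback–Leibler divergence is $d_{KL}$, and $\|H\|$ is the largest eigenvalue of $H$.

**Assumption 1.** $\int|y|^2f(y)\,dy<\infty$ and $\int f\log_+f<\infty$.

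The conditions of Theorem 3 in Norets and Pelenis (2012) imply this assumption; see Nguyen (2026, Lemma 4.17). I do not treat discrete observables.

## 3. Limits of FMMN with many components

### 3.1. Existing results

The closest work is Ishwaran and Zarepour (2002), who treat finite Dirichlet priors for normal mixtures as sieves. They relate consistency to the dimension of the sieve and to the Dirichlet parameters. In particular, they show that the uniform Dirichlet prior can be inconsistent when the dimension grows too quickly, and that parameters of order $1/m$ repair this. Roeder and Wasserman (1997) obtain univariate consistency for $m=o(T/\log T)$ under a different prior. The end cases $\kappa=0$ and $\kappa=\infty$ below are in the spirit of these results, and I claim no priority for them. The contribution is the analysis of $0<\kappa<\infty$ and its consequences, for which I know of no earlier counterpart.

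Consistency theorems for infinite mixtures, such as those of Ghosal et al. (1999), Wu and Ghosal (2010), and Bariletto and Walker (2026), concern a fixed prior. So do the results of Rousseau and Mengersen (2011) on overfitted mixtures. Under misspecification, a fixed prior leads to a Kullback–Leibler projection (Kleijn and van der Vaart, 2006). Here the prior and the likelihood act on the same exponential scale, so the prior enters the limit. Linero (2026) gives an example of this effect for a mixture of Dirichlet processes without a kernel, where the limit is a convex combination of the truth and the prior guess.

The proofs borrow several ideas. Separate bounds on the numerator and denominator of the posterior go back to Schwartz (1965), and their combination with a sieve to Barron et al. (1999) and Ghosal et al. (1999). Duality for mixture likelihoods is due to Lindsay (1983). Identity (8) below is the finite form of the identity of Cifarelli and Regazzini (1990).

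The penalty in (4) is the one suggested by large deviation theory for Dirichlet weights (Lynch and Sethuraman, 1987; Feng, 2023). Divergence penalties on mixing distributions, and their duals, also appear in predictively oriented inference (Javeed et al., 2026). Theorem 4 resembles condensation in balls-in-boxes models (Bialas et al., 1997).

### 3.2. Theoretical results

Fix $\kappa\in(0,\infty)$ and put $r=1/(1+a\kappa)$. For a measurable $w:R^d\to[0,1]$ define

$$v_w(\xi)=\int(1-w)\phi_\xi\,dy,\qquad A(w)=\int v_w^{-a}\,dG_0\in[1,\infty].$$

When $A(w)<\infty$, let

$$q_w(y)=\frac{1-r}{A(w)}\int\phi_\xi(y)\,v_w(\xi)^{-a-1}\,G_0(d\xi).$$

The first theorem constructs the limit. Functions that agree almost everywhere are identified.

**Theorem 1.** *For every density $f$ there is exactly one $w$ with $A(w)<\infty$ that satisfies*

$$w=\min\{1,\ rf/q_w\}.\tag{1}$$

*With $q=q_w$, the function*

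$$p_\kappa=\max\{q,\ rf\}\tag{2}$$

*is a probability density. Moreover, $q\ge c_\kappa f_0$, where $c_\kappa=(1-r)^{1+a}r^{1/\kappa}$.*

For this solution write $v=v_w$ and $A=A(w)$, and define

$$dQ=\frac{v^{-a}}{A}\,dG_0,\qquad dG^*=\frac{1-r}{v}\,dQ,\qquad s=\int(rf-q)_+\,dy.\tag{3}$$

Then $q=\int\phi_\xi\,dG^*$, and $G^*$ has total mass $1-s$. At the ends of the range, set $p_0=f$ and $p_\infty=f_0$.

For a measure $G$ whose absolutely continuous part has density $g$ with respect to $G_0$, let

$$D_a(G)=-(1+a)\log\int g^{a/(1+a)}\,dG_0.$$

For a probability measure $G$, this is the Rényi divergence of order $a/(1+a)$ from $G_0$.

**Theorem 2.** *Suppose that Assumption 1 holds, $m_T\to\infty$, and $m_T/T\to\kappa\in[0,\infty]$. The following statements hold almost surely.*

1. *For every $\epsilon>0$, $\Pi(\|p_\theta-p_\kappa\|_1>\epsilon\mid Y_T)\to0$. Also, $\|\hat p_T-p_\kappa\|_1\to0$ and $d_c(\hat p_T^{\,c},p_\kappa)\to0$.*
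2. *If $0<\kappa<\infty$, the marginal likelihood satisfies*

$$-\frac1T\log\int\prod_{t=1}^T\frac{p_\theta(y_t)}{f(y_t)}\,\Pi(d\theta)\ \to\ \inf_G\Big\{d_{KL}\Big(f,\int\phi_\xi\,dG\Big)+\kappa D_a(G)\Big\}.\tag{4}$$

*The infimum is over probability measures on $\Xi$, and it equals $d_{KL}(f,p_\kappa)+\kappa D_a(G^*)$.*

Thus $m/T$ is the weight of a penalty, and the Dirichlet parameter selects the order of the divergence. The next theorem measures the error that this penalty causes.

**Theorem 3.** *Let $0<\kappa<\infty$.*

1. *$p_\kappa=f$ if and only if $f=f_0$.*
2. *$d_c(f,p_\kappa)>0$ under either of the following conditions:*
   - *(i) $\operatorname{ess\,inf}_z f(z|x)/f_0(z|x)=0$ on a set of covariate values of positive probability;*
   - *(ii) $f_x(x)>0$ and $f(\cdot|x)\ne f_0(\cdot|x)$ for Lebesgue almost every $x$.*
3. *With suprema over the densities that satisfy Assumption 1,*

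$$\sup_f\|f-p_\kappa\|_1=\sup_f d_c(f,p_\kappa)=\frac{2a\kappa}{1+a\kappa}.$$

*The first supremum is attained.*

Condition (i) holds for every regression with normal errors and for every bounded response.

**Corollary 1.** *Suppose that Assumption 1 holds and $m_T\to\infty$. If $f\ne f_0$, then $\|\hat p_T-f\|_1\to0$ if and only if $m_T=o(T)$. Under condition (i) or (ii), $d_c(\hat p_T^{\,c},f)\to0$ if and only if $m_T=o(T)$. Both equivalences hold for convergence in probability and for almost sure convergence.*

The two terms of the maximum in (2) come from different groups of components.

**Theorem 4.** *Suppose that Assumption 1 holds and $m_T/T\to\kappa\in(0,\infty)$. Let $\epsilon>0$. Almost surely, each of the following events has posterior probability tending to one.*

1. *For a given compact $K\subset\Xi$: $|G_\theta(K)-G^*(K)|<\epsilon$.*
2. *For a given sufficiently large $\Lambda$: at most $\epsilon m$ components have $\|H_j\|>\Lambda$, and their total weight is within $\epsilon$ of $s$.*

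Example 2 below shows that $s$ can be positive when $f$ is a single normal density.

Finally, an error of order $m/T$ can persist when $m=o(T)$. Define $\delta_0>0$ by $(1+a)\delta_0^2=\lambda_{\min}(\underline S)/4$.

**Theorem 5.** *Let $f$ be uniform on a cube contained in $\{|z|\le\delta_0\}$. There are constants $c>0$ and $\beta<1$ such that, if $T^\beta\le m_T=o(T)$, then almost surely $\|\hat p_T-f\|_1\ge c\,m_T/T$ for all large $T$.*

For instance, $m_T\approx T/(\log T)^2$ is consistent for this density, but the error decreases no faster than $(\log T)^{-2}$.

## 4. Examples

The examples share one bound. Under $N_\xi$ every coordinate $y^{(i)}$ has variance at least $1/\|H\|$, so

$$N_\xi(|y^{(i)}|>\delta_0)\ge c\exp(-\delta_0^2\|H\|).$$

Suppose that $w\le1/2$ on $\{|y^{(i)}|>\delta_0\}$ for some $i$. Then

$$v_w^{-a-1}\le C\exp\{(1+a)\delta_0^2\|H\|\}.\tag{5}$$

By the choice of $\delta_0$, the right side is $G_0$-integrable, even after multiplication by $(1+\|H\|)^d$. Hence $A(w)<\infty$. Also, $q_w$ and its $x$-marginal are bounded by a constant $K_0$ that depends only on the prior.

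**Example 1 (a closed form).** Let $f$ be uniform on a cube $S\subset\{|z|\le\delta_0\}$ of volume less than $r/K_0$. For $w=1_S$ we have $q_w\le K_0<rf$ on $S$ and $f=0$ off $S$, so $w$ solves (1). The limit equals $rf$ on $S$. Off $S$ it equals

$$(1-r)\,\frac{\int\phi_\xi(y)\,N_\xi(S^c)^{-a-1}\,dG_0}{\int N_\xi(S^c)^{-a}\,dG_0}.$$

Therefore $\|f-p_\kappa\|_1=2(1-r)$.

**Example 2 (normal errors with small variance).** Let $z\sim N(0,\sigma^2)$ be independent of $x$, where $f_x$ is either normal or bounded with compact support. Keep $\kappa$ fixed and let $\sigma\to0$.

Since $f_0$ has polynomial tails, Theorem 1 gives $w\le f/(c_\kappa f_0)\to0$ uniformly on $\{|z|>\delta\}$ for every $\delta>0$. Thus $v\to1$ pointwise. By (5) and dominated convergence, $A\to1$ and $\|q-(1-r)f_0\|_1\to0$. Consequently $s\to r$. The function $p_\kappa-q$ lies between $0$ and $rf$ and has integral $s$, so

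$$\|p_\kappa-rf-(1-r)f_0\|_1\to0.\tag{6}$$

When $f_x$ is normal, one component describes the data exactly. For small $\sigma$, Theorem 4 nevertheless places weight close to $r$ on components that degenerate as $T\to\infty$.

Now let $f_x$ be $f_{0,x}$ conditioned on $\{|x|\le R\}$. Comparing the conditional probabilities of $\{|z|>\delta\}$ gives

$$d_c(f,p_\kappa)\ge2\int_{|z|>\delta}q\,\frac{f_x}{p_{\kappa,x}}\,dy-o(1).$$

By (6), $p_{\kappa,x}$ converges in $L_1$ to $rf_x+(1-r)f_{0,x}$, which is at most $f_x$ on $\{|x|\le R\}$. Fatou's lemma yields

$$\liminf_{\sigma\to0}d_c(f,p_\kappa)\ge2(1-r)\int_{|z|>\delta,\ |x|\le R}f_0\,dy.$$

The right side approaches $2(1-r)$ as $\delta\to0$ and $R\to\infty$.

**Example 3 (only the conditional estimator is consistent).** Under a Normal–Wishart law, the parameters of the marginal distribution of $x$ are independent of those of the regression of $z$ on $x$ (see Geiger and Heckerman, 2002). If $w$ depends only on $x$, then $v_w$ depends only on the first group of parameters. It follows that

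$$q_w(z,x)=q_{w,x}(x)\,f_0(z|x).\tag{7}$$

Let $\underline\nu>2$, so that $f_0(z|x)$ has finite variance, and fix $c\in(0,1)$. Let $x$ be uniform on a cube $S$ of volume less than $cr/K_0$ on which $|y^{(2)}|\le\delta_0$. Let $f(z|x)\ge cf_0(z|x)$ be any conditional density for which Assumption 1 holds.

For $w=1\{x\in S\}$, equation (7) gives $q_w\le K_0f_0(z|x)\le rf$ whenever $x\in S$. So $w$ solves (1), and $p_\kappa=rf$ for $x\in S$. The joint error is $2(1-r)$, the largest possible, while $d_c(f,p_\kappa)=0$.

## Appendix. Proofs

The constants $c$ and $C$ may change from line to line. Put $R_T(\theta)=\prod_tp_\theta(y_t)/f(y_t)$. Three facts are used repeatedly.

*Markov bound.* If $X_T\ge0$ and $EX_T\le1$, then almost surely $X_T\le T^2$ for all large $T$, by the Borel–Cantelli lemma. In particular, for deterministic sets $E_T$, eventually $\int_{E_T}R_T\,d\Pi\le T^2\Pi(E_T)$.

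*Dirichlet identity.* Represent the weights as $\alpha_j=g_j/\sum_ig_i$ with i.i.d. Gamma$(a,1)$ variables $g_j$. For positive numbers $u_j$,

$$\Gamma(a)^{-m}\int\prod_jg_j^{a-1}e^{-u_jg_j}\,dg=\prod_ju_j^{-a}.$$

Integrating out $\sum_jg_j$ shows that the left side is $E(\sum_j\alpha_ju_j)^{-am}$. Hence, for any positive measurable $u$ on $\Xi$,

$$\int\Big(\int u\,dG_\theta\Big)^{-am}d\Pi=\Big(\int u^{-a}\,dG_0\Big)^m.\tag{8}$$

*Minorants.* For a nonempty relatively compact $U\subset\Xi$, let $\phi_U=\inf_{\xi\in U}\phi_\xi$. Then $\phi_U\ge e^{-C(1+|y|^2)}$. Also, $\int\phi_U\to1$ as the diameter of $U$ tends to zero, uniformly within a fixed compact set.

So, for a finite measure $G$, the function $\int\phi_\xi\,dG$ can be approximated from below in $L_1$ by finite sums $\sum_lG(U_l)\phi_{U_l}$ over disjoint sets. Finite normal mixtures are dense among densities in $L_1$. Therefore any integrable $u\ge0$ can be approximated in $L_1$ by finite sums $\sum_ib_i\phi_{V_i}$ with open $V_i$, $b_i>0$, and $\sum_ib_i=\int u$.

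### A.1. The limiting density

**Proof** (Theorem 1). Define

$$\Phi(w)=\int f\log w\,dy-\kappa\log A(w).$$

Note that $a\kappa/(1-r)=1/r$, and that $\int(1-w)q_w=1-r$ whenever $A(w)<\infty$.

First, $\Phi$ has a maximizer. The functions $0\le w\le1$ form a weak-* sequentially compact subset of $L_\infty$. Each map $w\mapsto v_w(\xi)$ is continuous, so $A$ is lower semicontinuous by Fatou's lemma. Also,

$$\int f\log w=\inf_b\int f\,(bw-1-\log b),$$

where $b\ge1$ ranges over bounded measurable functions; take $b=\min\{1/w,n\}$ to see equality. This term is therefore upper semicontinuous, and a maximizer $w$ exists. Comparison with the constant function $r$ gives

$$-\kappa\log A(w)\ge\Phi(w)\ge\log r+a\kappa\log(1-r).$$

Thus $1/A(w)\ge r^{1/\kappa}(1-r)^a$. Since $v_w\le1$, we get $q_w\ge c_\kappa f_0$.

Second, the maximizer solves (1). For $|b|\le1$ and $|\tau|\le1/2$, replace $w$ by $w+\tau bw(1-w)$. This multiplies $w$, $1-w$ and $v_w$ by factors in $[1/2,3/2]$, so we may differentiate under the integrals. The derivative at $\tau=0$ is

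$$\int b\,(1-w)(f-q_ww/r)\,dy.$$

It vanishes for all $b$, so $q_ww=rf$ on $\{w<1\}$. Next take $E\subset\{w=1\}$ and replace $w$ by $w-\tau1_E$. Divide the change in $\Phi$ by $\tau$ and let $\tau\downarrow0$. Fatou's lemma gives

$$-F(E)+r^{-1}\int_Eq_w\le0.$$

Hence $q_w\le rf$ on $\{w=1\}$, which proves (1).

Third, let $w$ be any solution of (1) with $A(w)<\infty$. Put $q=q_w$ and $p=\max\{q,rf\}$. The function $q$ is finite almost everywhere because $w=0$ where $q=\infty$ and $(1-w)q$ is integrable. Equation (1) implies

$$pw=rf,\qquad p(1-w)=q(1-w).\tag{9}$$

So $\int p=r+(1-r)=1$, and $\int f\log w=\log r+d_{KL}(f,p)$ is finite.

Let $w'\ne w$ have $A(w')<\infty$. From $\log u\le u-1$, (9), and $p>0$,

$$\int f\log(w'/w)<r^{-1}\int p\,(w'-w).$$

With $Q$ defined from $w$ as in (3), Jensen's inequality gives

$$\kappa\log\frac{A(w')}{A(w)}\ge-a\kappa\log\int\frac{v_{w'}}{v_w}\,dQ\ge a\kappa\Big(1-\int\frac{v_{w'}}{v_w}\,dQ\Big)=r^{-1}\int q\,(w'-w).$$

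Thus $\Phi(w')-\Phi(w)<r^{-1}\int(p-q)(w'-w)\le0$, since $p>q$ only where $w=1$. Every solution is the unique maximizer of $\Phi$. □

**Proof** (Theorem 3). If $f=f_0$, then $w\equiv r$ solves (1) and $p_\kappa=f_0$. Conversely, if $p_\kappa=f$, then (9) and $p_\kappa>0$ give $w\equiv r$. Hence $p_\kappa=q=f_0$. This proves part 1.

The bound $p_\kappa\ge c_\kappa f_0$ shows that $p_\kappa(z|x)/f_0(z|x)$ is bounded away from zero in $z$ for almost every $x$. This proves part 2 under (i).

Under (ii), suppose that $d_c(f,p_\kappa)=0$. Then $w=rf_x/p_{\kappa,x}$ depends only on $x$, so (7) applies. The set $\{x:w(x)<1\}$ has positive measure because $A<\infty$. On this set $p_\kappa=q$, and so $f(\cdot|x)=f_0(\cdot|x)$. This contradicts (ii).

For part 3, $p_\kappa\ge rf$ gives $\|f-p_\kappa\|_1\le2(1-r)$. It also gives $p_\kappa(z|x)\ge(rf_x/p_{\kappa,x})f(z|x)$. By the Cauchy–Schwarz inequality,

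$$d_c(f,p_\kappa)\le2\Big(1-r\int\frac{f_x^2}{p_{\kappa,x}}\,dx\Big)\le2(1-r).$$

Examples 1 and 2 provide the matching lower bounds. □

### A.2. Convergence of the posterior

Write $p=p_\kappa$, with distribution $P$. For $0<\kappa<\infty$, direct calculation from (3) and (9) gives

$$D:=D_a(G^*)=-a\log(1-r)-\log A,$$

$$J:=d_{KL}(f,p)+\kappa D=\Phi(w)-\log r-a\kappa\log(1-r).\tag{10}$$

For $\kappa=0$, set $r=s=1$, $w\equiv1$, $v\equiv0$, $q=0$, $G^*=0$ and $J=0$, and omit terms involving $Q$.

For a Borel set $S\subset R^d$ and a measurable $\rho:\Xi\to[0,1]$, define

$$L_{S,\rho}(\theta)=\int_Swp_\theta\,dy+\int\rho v\,dG_\theta,\qquad \bar L_{S,\rho}=rF(S)+(1-r)\int\rho\,dQ.$$

Lemmas 1–3 below bound the denominator of the posterior, the deviations of these functionals, and the number of functionals that need to be considered.

**Proof** (Theorem 2). First let $\kappa<\infty$. For a Borel set $S$, put $\rho_S(\xi)=v(\xi)^{-1}\int_S(1-w)\phi_\xi$, or $\rho_S=0$ if $\kappa=0$. By (9),

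$$L_{S,\rho_S}(\theta)=P_\theta(S),\qquad\bar L_{S,\rho_S}=P(S).$$

Fix $\epsilon\in(0,1)$ and a ball $B$ with $P(B^c)\le\epsilon$. Take $\delta$ from Lemma 2. Apply Lemma 3 with $M=J+1$ to obtain a set $\Theta_T$ and a net of at most $e^{\delta T}$ functions. By the Markov bound and Lemma 1, $\Pi(\Theta_T^c|Y_T)\to0$.

To each net element $\tilde p$ attach the set $S=\{y\in B:p>\tilde p\}$. Suppose that $\theta\in\Theta_T$ and $\|p_\theta-p\|_1>8\epsilon$. Then $\int_B(p-p_\theta)_+>3\epsilon$. For a net element within $\epsilon$ of $p_\theta$, the attached set satisfies $P(S)-P_\theta(S)>\epsilon$. By Lemmas 1 and 2, the union of these events has posterior probability tending to zero.

Now let $\kappa=\infty$. Choose a minorant $h=\sum_lG_0(U_l)\phi_{U_l}\le f_0$ with $\int h\ge1-\epsilon$. Apply Chernoff's bound to $\sum_jg_j$ and to each $\sum_jg_j1\{\xi_j\in U_l\}$. It shows that $E_T=\{p_\theta\ge(1-\epsilon)h\}$ has prior probability at least $1-e^{-cm}$ for large $m$. On $E_T$ we have $\|p_\theta-f_0\|_1\le4\epsilon$.

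Assumption 1 gives $\int f\log(f/h)<\infty$, so the strong law yields $\int R_T\,d\Pi\ge e^{-CT}$ eventually. Hence $\Pi(E_T^c|Y_T)\le T^2e^{CT-cm}\to0$.

This proves concentration for every $\kappa$. For any $C>0$,

$$d_c(p_\theta,p)\le2C\|p_\theta-p\|_1+2\int(f_x-Cp_x)_+\,dx.$$

The last term vanishes as $C\to\infty$, because $F\ll P$. Both distances are bounded and convex, so the two predictive densities converge.

For part 2, Lemmas 1 and 2 show that the left side of (4) tends to $J$. It remains to identify the infimum. Let $G$ be a probability measure, and put $p_G=\int\phi_\xi\,dG$ and $Z=\int wp_G\in(0,1)$. Then $\int v\,dG=1-Z$. Jensen's and Hölder's inequalities give

$$d_{KL}(f,p_G)\ge\int f\log w-\log Z,\qquad \int g^{a/(1+a)}\,dG_0\le(1-Z)^{a/(1+a)}A^{1/(1+a)}.$$

The objective in (4) is therefore at least $\Phi(w)-\log Z-a\kappa\log(1-Z)$. This expression is smallest at $Z=r$, where it equals $J$.

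Conversely, take $b_i$ and $V_i$ from (11) below, and choose $\xi_i\in V_i$. For $G=(G^*+\sum_ib_i\delta_{\xi_i})/(1+\eta)$, the objective is at most $J+\eta+(1+a\kappa)\log(1+\eta)$. Let $\eta\to0$. □

In the next three lemmas, Assumption 1 holds, $m\to\infty$, and $m/T\to\kappa<\infty$.

**Lemma 1.** *Almost surely, $\liminf_TT^{-1}\log\int R_T\,d\Pi\ge-J$.*

**Proof.** Fix $\eta\in(0,1)$ and a nonempty relatively compact open set $V_1$, and put $b_1=\eta$. Approximate $q$ and $p-q$ by the finite sums described under *Minorants*, and add $\eta\phi_{V_1}$. This produces functions

$$h=\sum_lG^*(U_l)\phi_{U_l}+\sum_{i=1}^kb_i\phi_{V_i},\qquad\sum_{i=1}^kb_i=s+\eta,\tag{11}$$

which converge almost everywhere, along a subsequence, to $p+\eta\phi_{V_1}$. The functions $\log(f/h)$ have the $F$-integrable upper bound $\log_+f+C(1+|y|^2)-\log\eta$. By Fatou's lemma, we can fix $h$ with

$$\int f\log(f/h)\le d_{KL}(f,p)+\eta.\tag{12}$$

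Require the first $k$ components to satisfy $\xi_i\in V_i$ and $amb_i\le g_i\le amb_i+1$. This event has prior probability $\exp\{-am(s+\eta)+O(\log m)\}$.

Suppose that $\kappa>0$. For the remaining components, consider the tilted law under which $\xi\sim Q$ and $g|\xi$ is Gamma with shape $a$ and rate $v(\xi)/(1-r)$. Its log density relative to the prior law of $(g,\xi)$ is

$$\ell(g,\xi)=D+g-\frac{g\,v(\xi)}{1-r}.$$

Under the tilted law, $E[g1\{\xi\in U\}]=aG^*(U)$, $Eg=a(1-s)$, and $E\ell=D-as$. By the law of large numbers, the following inequalities hold together with tilted probability tending to one:

$$\sum_{j>k}g_j1\{\xi_j\in U_l\}\ge(1-\eta)am\,G^*(U_l)\quad\text{for all }l,$$

$$\sum_{j>k}g_j\le am(1-s+\eta),\qquad\sum_{j>k}\ell(g_j,\xi_j)\le m(D-as+\eta).$$

By the last inequality, their joint prior probability is eventually at least $\frac12e^{-m(D-as+\eta)}$. Together with the requirement on the first $k$ components, they imply $\sum_jg_j\le am(1+3\eta)$ for large $m$. Hence

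$$p_\theta\ge\frac{1-\eta}{1+3\eta}\,h\tag{13}$$

on a set of prior probability at least $\exp\{-m[D+(a+1)\eta]-O(\log m)\}$.

If $\kappa=0$, require instead that $g_j\le a\eta$ for all $j>k$. Then (13) holds on a set of prior probability $e^{-O(m)}=e^{-o(T)}$.

In both cases, apply the strong law to $\log(f/h)$, use (12), and let $\eta\to0$ along a sequence. □

**Lemma 2.** *Almost surely, $\limsup_TT^{-1}\log\int R_T\,d\Pi\le-J$. Moreover, for every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. If $E_T$ is a deterministic union of at most $e^{\delta T}$ sets of the form $\{L_{S,\rho}\le\bar L_{S,\rho}-\epsilon\}$, then almost surely*

$$\int_{E_T}R_T\,d\Pi\le e^{-T(J+\delta)}\quad\text{for all large }T.$$

**Proof.** Suppose first that $\kappa>0$, and let $r_T=T/(T+am)$. Fix a pair $(S,\rho)$, omit its subscripts, and write $E=\{L\le\bar L-\epsilon\}$. For $\tau\in[0,1]$ put

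$$Z_1=\int(1+\tau1_S)\,wp_\theta\,dy,\qquad Z_2=\int(1+\tau\rho)\,v\,dG_\theta.$$

Since $\int v\,dG_\theta=\int(1-w)p_\theta$, we have $Z_1+Z_2=1+\tau L$. The weighted arithmetic–geometric mean inequality gives

$$Z_1^T\le r_T^T(1-r_T)^{am}(1+\tau L)^{T+am}Z_2^{-am}.$$

Integrate over $E$ and apply (8) with $u=(1+\tau\rho)v$. Using $(1+u)^{-a}\le1-au+a(a+1)u^2/2$ for $u\ge0$, we obtain

$$\int_EZ_1^T\,d\Pi\le r_T^T(1-r_T)^{am}A^m\exp\Big\{\frac{T\tau(\bar L-\epsilon)}{r_T}-am\tau\int\rho\,dQ+\frac{ma(a+1)\tau^2}2\Big\}.\tag{14}$$

Let $F_T$ be the empirical distribution. The random variable

$$X=(1+\tau)^{TF_T(S)}\prod_tw(y_t)\int_ER_T\,d\Pi$$

has expectation at most $\int_EZ_1^T\,d\Pi$. Divide $X$ by the right side of (14), average over the pairs that define $E_T$, and apply the Markov bound. Almost surely, for large $T$, every $X$ is at most $T^2e^{\delta T}$ times its bound in (14).

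If $\delta<\epsilon^2/2$, Hoeffding's inequality and the Borel–Cantelli lemma give $F_T(S)\ge F(S)-\epsilon/2$ for all these pairs, eventually. The strong law applies to $\log w$. Combine these facts with (10) and $\log(1+\tau)\ge\tau-\tau^2/2$. Uniformly over the pairs,

$$\frac1T\log\int_ER_T\,d\Pi\le-J+\delta+\tau\Big[\frac{\bar L}r-F(S)-a\kappa\int\rho\,dQ\Big]-\frac{\tau\epsilon}r+\frac{\tau\epsilon}2+C_0\tau^2+o(1),$$

where $C_0=[1+\kappa a(a+1)]/2$. The bracket is zero because $(1-r)/r=a\kappa$.

For $\kappa=0$ the same inequality holds. In that case $Z_1=1+\tau L$, and (14) is replaced by $\int_EZ_1^T\,d\Pi\le e^{T\tau(\bar L-\epsilon)}$.

Take $\tau=\epsilon/(4C_0)$ and $\delta=\epsilon^2/(64C_0)$. Each set then contributes at most $\exp\{-T(J+3\delta-o(1))\}$. Summing over the sets proves the second claim. The first follows from the same calculation with $\tau=0$ and the single set $E$ equal to the whole parameter space. □

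**Lemma 3.** *Let $\epsilon,\delta,M>0$, and let $B$ be a ball. For every sufficiently large $\Lambda$ there are sets $\Theta_T$ such that, for all large $T$:*

1. *$\Pi(\Theta_T^c)\le e^{-MT}$;*
2. *on $\Theta_T$, at most $\delta T$ components have $\|H_j\|>\Lambda$;*
3. *$\{p_\theta:\theta\in\Theta_T\}$ has an $\epsilon$-net in $L_1(B)$ with at most $e^{\delta T}$ elements.*

**Proof.** Take $\Lambda\ge e$, and call a component narrow if $\|H_j\|>\Lambda$. Let $l_j=\lceil\log\|H_j\|\rceil$ for a narrow component and $l_j=0$ otherwise. For $\eta\in(0,\delta]$, to be chosen below, let $\Theta_T=\{\sum_jl_j\le\eta T\}$. Property 2 is immediate.

All moments of $\|H\|$ are finite. With $b=(M+1)/\eta$, we therefore have $Ee^{bl_j}\to1$ as $\Lambda\to\infty$. Since $m=O(T)$, it follows that $(Ee^{bl_j})^m\le e^T$ for large $\Lambda$. Chernoff's bound gives property 1.

The weighted sum of the components that are not narrow is bounded and Lipschitz, with constants depending only on $\Lambda$ and $d$. By the Arzelà–Ascoli theorem, these sums have an $\epsilon/3$-net in $L_1(B)$ whose size $N_\Lambda$ does not depend on $T$.

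A narrow component with $N_\xi(B)\le\epsilon/3$ can be approximated by zero. Otherwise its mean and covariance matrix are bounded in terms of $\epsilon$, $B$ and $d$. On the set where also $\|H\|\le e^l$, the density is $L_1$-Lipschitz in the mean and covariance with constant $Ce^l$. Thus the components with $l_j=l$ have an $\epsilon/3$-net of size at most $e^{Cl}$, consisting of normal densities and zero. The constant $C$ does not depend on $\eta$ or $\Lambda$.

There are at most $2^{\eta T}$ sequences of positive integers with sum at most $\eta T$. The weights of $n\le\eta T$ narrow components have an $\epsilon/3$-net in $\ell_1$ of size at most $(1+6/\epsilon)^n$. The combined net therefore has at most

$$N_\Lambda\,[2e^C(1+6/\epsilon)]^{\eta T}$$

elements. Choosing $\eta$ small, and then $\Lambda$ large, proves property 3. □

**Proof** (Corollary 1). Sufficiency is Theorem 2 with $\kappa=0$. If $m_T/T\not\to0$, choose a subsequence along which it tends to some $\kappa\in(0,\infty]$. Extend this subsequence to a full sequence with the same limit and apply Theorem 2. Along the subsequence, the two errors converge almost surely to $\|f-p_\kappa\|_1$ and $d_c(f,p_\kappa)$. Under the respective hypotheses these are positive, by Theorem 3 if $\kappa<\infty$ and because $p_\infty=f_0$ otherwise. □

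**Proof** (Theorem 4). The function $v$ is continuous and positive, so $v\ge v_0>0$ on $K$. Put $\rho=v_01_K/v$. Then

$$L_{\emptyset,\rho}=v_0G_\theta(K),\qquad\bar L_{\emptyset,\rho}=v_0G^*(K).$$

For the pair $(R^d,1-\rho)$, the two quantities are one minus these values. Lemmas 1 and 2, applied to both pairs, prove part 1.

For part 2, choose a ball $B$ with $P(B^c)<\epsilon/8$, and let

$$K=\{\xi:\|H\|\le\Lambda,\ \|H^{-1}\|\le\Lambda,\ |\mu|\le\Lambda\}.$$

For large $\Lambda$ we have $1-s-\epsilon/4<G^*(K)\le1-s$. Also, every $\xi\notin K$ with $\|H\|\le\Lambda$ has $N_\xi(B)\le1/2$. Such components have total weight at most $2P_\theta(B^c)$. By Theorem 2, this is below $\epsilon/2$ with posterior probability tending to one.

Part 1, with $\epsilon/4$ in place of $\epsilon$, now gives the claim about the weight of the narrow components. The bound on their number follows from Lemma 3 with $\delta=\epsilon\kappa/2$ and $M=J+1$, together with Lemma 1 and the Markov bound. □

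### A.3. The sublinear lower bound

**Proof** (Theorem 5). Let $S$ be the cube and put $\epsilon=m/T\to0$. Set $b=d(2d+5)+4$ and $\beta=b/(b+1)$. Then $m\ge T^\beta$ implies $\epsilon^{-b}\le m$.

Enlarge $S$ about its center by the factor $1+\epsilon$. Let $u$ be the uniform density on the enlarged cube convolved with $N(0,\epsilon^4I)$. Then $u\ge(1-C\epsilon)f$ on $S$.

Divide the enlarged cube into $k=\lceil\epsilon^{-2d-5}\rceil^d$ equal subcubes. For large $T$ we have $k\le m$. For each $i\le k$, require that

- $\mu_i$ lies in the $i$th subcube;
- $H_i$ is within $\epsilon^{2d+5}$ of $\epsilon^{-4}I$ in operator norm;
- $m/k\le g_i\le(1+\epsilon)m/k$.

For $j>k$, require $g_j\le\epsilon$.

In this range, the derivatives of $\phi_\xi(y)$ with respect to $\xi$ are bounded by $C\epsilon^{-2d-4}$ for $y\in S$. So $k^{-1}\sum_{i\le k}\phi_{\xi_i}$ is within $C\epsilon$ of $u$ on $S$. Also, $\alpha_i\ge1/[k(1+2\epsilon)]$ for $i\le k$. It follows that $p_\theta\ge(1-C\epsilon)f$ on $S$, and hence $R_T\ge e^{-Cm}$.

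Each requirement on $\xi_i$ has prior probability at least $\exp(-C\epsilon^{-4})$. Each requirement on $g_i$ with $i\le k$ has probability at least $c\epsilon e^{-2m/k}$. Each remaining requirement has probability at least $c\epsilon^a$. Since $k\epsilon^{-4}\le C\epsilon^{-b}\le Cm$,

$$\int R_T\,d\Pi\ge\epsilon^{am}e^{-Cm}.$$

By (5), $A(1_S)<\infty$. Identity (8) with $u(\xi)=N_\xi(S^c)$ and Markov's inequality give, for any $c_1>0$,

$$\Pi(P_\theta(S^c)\le c_1\epsilon)\le(c_1\epsilon)^{am}A(1_S)^m.$$

The posterior probability of this event is eventually at most $T^2[c_1^aA(1_S)e^C]^m$, which tends to zero for small $c_1$. The predictive density therefore eventually puts mass at least $c_1\epsilon/2$ outside $S$. Hence $\|\hat p_T-f\|_1\ge c_1m/T$. □
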